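# Power-of-2d-Arms: Linear Bandit Learning With Polylogarithmically Many Switches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player holds $M$ arms, switches among them for free, and pays for each new arm that she downloads. Shi, Lin and Jiao showed that, for finitely many arms and an oblivious adversary, $M=2$ gives $O(\sqrt T)$ regret with $O(\sqrt T)$ downloads. We prove that a second transition occurs when the losses are affine on a compact set of arms in $\mathbb R^d$. If the player holds $2d$ arms and observes their losses, then $O(d^6\ln^2T)$ downloads suffice for $O(\sqrt{dT\ln T})$ expected regret. This holds for any number of arms, even against an adaptive adversary who sees the held arms. For a convex arm set, $d+1$ held arms suffice.

Both thresholds are sharp against this adversary. With $d$ held arms, regret $\tilde O(\sqrt T)$ needs nearly linearly many downloads on every full-dimensional arm set. With $2d-1$, it needs polynomially many on some arm sets. We also characterize the pairs of arm set and $M$ for which polylogarithmically many downloads suffice. The thresholds are unchanged, with a larger $\mathrm{poly}(d,\ln T)$ factor in the regret, when only the active arm is observed. Finally, the method gives $O(\sqrt T)$ regret in Lipschitz online convex optimization with $\mathrm{poly}(d,\ln T)$ separation-oracle calls in total, for feasible sets of polynomially bounded aspect ratio.

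## KEYWORDS

Bandit learning, switching costs, adaptive adversaries, linear bandits, oracle complexity

## 1 INTRODUCTION

This paper asks how often a learner must change the set of options that it keeps ready for use. Consider an edge server that stores a few machine learning models and fetches the others from the cloud. Moving between stored models is cheap, whereas fetching a model is expensive. Shi, Lin and Jiao [20] formulated this as a bandit problem in which the player holds $M$ arms and pays a switching cost $\beta$ per download. With one held arm, the optimal regret is $\tilde\Theta(T^{2/3})$ [11]. Their algorithm, ROW, attains $O(\sqrt T)$ with two. This result leaves two questions.

First, ROW makes order $\sqrt T$ downloads, so the switching cost still multiplies the regret by $\sqrt\beta$. Lazy full-feedback algorithms switch about as often [16], and with one held arm they cannot avoid it [3]. In stochastic linear bandits, by contrast, $O(d\ln T)$ policy changes suffice [1]. The closest adversarial result is the recent paper [22], which obtains $\tilde O(\sqrt T)$ regret using only polylogarithmically many distinct experts. That result assumes full feedback and an oblivious adversary. *Can the downloads be polylogarithmic when $M$ is fixed and only the held arms, or only the active arm, are observed?*

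Second, the guarantees in [16, 20, 22] require that the losses do not react to the player's choices. However, a model that stays deployed for a long time can be studied by its users. Against an adaptive adversary, a player who holds one point of a Euclidean ball and switches $S$ times has regret $\Theta(T/\sqrt S)$, even with full feedback [8]. *Can holding more arms remove this barrier?*

For unstructured arms, both answers are negative unless the player holds every arm (Sec. 3). We show that both become positive when the losses are affine in a $d$-dimensional description of the arm, and we determine how many arms must be held.

First, we prove lower bounds against adaptive adversaries. If $M\le d$, then $S$ downloads force regret $\Omega(T/(d\sqrt S))$ on every full-dimensional arm set (Theorem 3.1). If $M\le 2d-1$, they force regret $\Omega(T/(dS))$ on some arm set (Corollary 3.3).

Second, we give an algorithm called Online Learning With Self-Financed Downloads (OSD). It holds $2d$ arms, or $d+1$ if the arm set is convex. When the held arms are observed, it has regret $O(\sqrt{dT\ln T})$ against adaptive adversaries and makes $\mathrm{poly}(d)\ln^2T$ downloads (Theorem 4.1). Thus the switching cost contributes only an additive polylogarithmic term. *On a convex arm set in fixed dimension, one additional held arm reduces the required number of downloads from $\tilde\Omega(T)$ to $O(\ln^2T)$.* The two thresholds are the numbers in the theorems of Carathéodory and Steinitz, and both follow from one geometric criterion (Theorem 4.6).

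Third, the thresholds stay the same when only the active arm is observed (Theorem 5.1). With this feedback, $O(d^2)$ held arms and an oblivious adversary, the regret is $O(d\sqrt{T\ln T})$. Up to the logarithm, this is the best worst-case rate even when switching is free [10].

Fourth, the method applies to ordinary online convex optimization. The projection-free algorithms of [12, 18] call a separation oracle about once per time-slot, up to logarithmic factors. We obtain the optimal order of regret with a total number of calls that is polynomial in $d$ and polylogarithmic in $T$ and in the aspect ratio (Theorem 6.1).

Our starting point is an idea of ROW: learn faster inside an episode than across episodes. ROW uses the resulting gain to cancel a variance term. OSD instead ends an episode only after a definite gain has been earned. It then spends the accumulated gains on a smaller learning rate, which makes later episodes longer and their gains larger. Restarting after the regret has become negative is a device from bandit convex optimization [7, 13]. Here each restart also halves the learning rate, and this is what bounds the number of downloads.

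## 2 PROBLEM FORMULATION

### 2.1 Linear Bandit Learning With Held Arms

The arm set $\mathcal A\subset\mathbb R^d$ is compact, and $\mathcal K=\operatorname{conv}\mathcal A$ has non-empty interior. The horizon $T\ge3$ is known. Time-slot $t$ proceeds as follows.

1. The player chooses a held set $H_t\subseteq\mathcal A$ with $1\le|H_t|\le M$.
2. The adversary chooses an affine loss $l_t:\mathcal K\to[0,1]$, whose gradient we denote by $\theta_t$.
3. Without seeing $l_t$, the player draws an active arm $a_t\in H_t$ and pays $l_t(a_t)$.

Under *group feedback*, which is the feedback in [20], she then observes $l_t(a)$ for all $a\in H_t$. Under *single feedback*, she observes only $l_t(a_t)$. An *adaptive* adversary sees the past and $H_t$, but not $a_t$. An *oblivious* adversary fixes all losses in advance. The unstructured problem of [20] is the case where $\mathcal A$ consists of the $d+1$ vertices of a simplex.

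We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$. The problem is invariant under invertible affine maps. By John's theorem, we may therefore assume in Secs. 3–5 that
$$B\subseteq\mathcal K\subseteq dB. \tag{1}$$

### 2.2 An Example From Edge Computing

Suppose that an inference pipeline selects one module for each of several stages, subject to compatibility constraints. Each pipeline is compiled in the cloud and downloaded as a unit. Its latency on a request is the sum of the latencies of its modules, and hence is affine in its incidence vector. There may be exponentially many pipelines, while $d$ is at most the number of modules. Users may adapt their requests to the deployed pipelines, which corresponds to an adaptive adversary.

### 2.3 Performance Metrics

With $H_0=\emptyset$, the regret and the number of downloads are
$$\mathrm{Reg}=\sum_{t=1}^Tl_t(a_t)-\min_{a\in\mathcal A}\sum_{t=1}^Tl_t(a),\qquad S=\sum_{t=1}^T|H_t\setminus H_{t-1}|.$$
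Up to one initial download, the objective of [20] is $\mathbb E[\mathrm{Reg}+\beta S]$. Our upper bounds on $S$ hold on every run.

One geometric quantity governs our results. For an interior point $x$ of $\mathcal K$, let $C_x=(\mathcal K-x)\cap(x-\mathcal K)$. Thus $x+C_x$ is the largest subset of $\mathcal K$ that is symmetric about $x$. Define the *holding ratio*
$$\rho_M(x)=\sup\{\rho\ge0:\ x+\rho C_x\subseteq\operatorname{conv}H\text{ for some }H\subseteq\mathcal A,\ |H|\le M\},$$
where $\sup\emptyset=0$. Note that $\rho_M(x)\le1$. For $0<\epsilon\le1$, let $\bar\rho_M(\epsilon)=\inf_{x\in(1-\epsilon)\mathcal K}\rho_M(x)$.

## 3 THE CASE OF TOO FEW HELD ARMS

### 3.1 Lower Bounds on the Regret

The next two theorems hold even if the player sees all of $l_t$ after each time-slot. The first extends the rate of [8] from one held arm to $d$ held arms.

**Theorem 3.1.** *Let $M\le d$ and $\mu\ge1$. For every arm set, an adaptive adversary can ensure on every run that*
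$$\mathrm{Reg}\ge\frac1{8d}\min\Big\{2\mu,\ \frac{T^2}{\mu S}\Big\}. \tag{2}$$

If an algorithm makes at most $S_0\le T^2$ downloads, then $\mu=T/\sqrt{S_0}$ gives $\mathrm{Reg}\ge T/(8d\sqrt{S_0})$. If $\beta dT^2\ge1$, then $\mu=(\beta dT^2)^{1/3}$ and the AM–GM inequality give $\mathrm{Reg}+\beta S\ge\frac14(\beta T^2/d^2)^{1/3}$. Hence the $T^{2/3}$ barrier persists up to $M=d$.

**Theorem 3.2.** *Let $0<\epsilon\le1$, $\bar\rho_M(\epsilon)<\rho\le\frac14$ and $R>0$. An adaptive adversary can ensure on every run that*
$$\mathrm{Reg}>R\qquad\text{or}\qquad S\ge\frac1{3\rho}\ln\Big(1+\frac{\rho\epsilon T}{4dR}\Big). \tag{3}$$

**Corollary 3.3.** *Let $\mathcal A=\{\pm\sqrt d\,e_i:1\le i\le d\}$ and $M\le2d-1$. An algorithm with at most $S_0$ downloads has worst-case expected regret at least $T/(12dS_0)$ against adaptive adversaries.*

*Proof.* Every held set omits a vertex, so the origin is not interior to its hull. Thus $\bar\rho_M(1)=0$. For any $R<T/(12dS_0)$ and sufficiently small $\rho$, the second alternative in (3) fails. □

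In the worst case over arm sets, more than $d$ held arms are needed against an oblivious adversary as well.

**Proposition 3.4.** *Let $\mathcal A$ be the vertex set of a simplex and $M\le d$. Under group feedback, an algorithm with at most $S_0$ downloads has expected regret at least $\lfloor T/(2S_0)\rfloor/(2d+2)$ against some oblivious adversary.*

### 3.2 Lower Bound Analysis

A *stretch* starts at a time-slot with a download and ends just before the next such time-slot, or at time $T$. There are at most $S$ stretches. Within a stretch, the held set can only shrink. The first two adversaries choose a vector $g$ at the start of each stretch and use $g_t=g$ during it. Each has a stopping rule, after which $g_t=0$ forever. Let $Z_t=\sum_{s\le t}g_s$.

#### 3.2.1 The orthogonal adversary (proof of Theorem 3.1)

Let $l_t(a)=\frac12-\langle g_t,a\rangle/(2d)$, and stop once $|Z_t|\ge\mu$. Consider a stretch that starts with held set $H$ and current sum $Z$. Since $|H|\le d$, there is a unit vector $g$ such that $\langle g,\cdot\rangle$ is constant on $H$. Choose its sign so that this constant is at most $\langle g,Z\rangle/(2\mu)$. By (1), the losses lie in $[0,1]$.

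If $g$ is used for $L$ time-slots, then over these time-slots
$$\sum_t\langle g_t,a_t\rangle\le\frac{L\langle g,Z\rangle}{2\mu}=\frac{|Z+Lg|^2-|Z|^2-L^2}{4\mu}.$$
Sum this over the stretches, and write $L_k$ for the corresponding values of $L$. Since $B\subseteq\mathcal K$ and $|Z_T|\le\mu+1\le2\mu$,
$$2d\cdot\mathrm{Reg}\ \ge\ |Z_T|-\frac{|Z_T|^2}{4\mu}+\sum_k\frac{L_k^2}{4\mu}\ \ge\ \frac{|Z_T|}2+\sum_k\frac{L_k^2}{4\mu}.$$
If the adversary stops, the first term is at least $\mu/2$. Otherwise $\sum_kL_k=T$, so $\sum_kL_k^2\ge T^2/S$. This proves (2). □

#### 3.2.2 The separating adversary (proof of Theorem 3.2)

Fix $x\in(1-\epsilon)\mathcal K$ with $\rho_M(x)<\rho$, and define the norm $\|g\|_x=\max_{y\in C_x}\langle g,y\rangle$. For any held set $H$, some point of $x+\rho C_x$ lies outside $\operatorname{conv}H$. Separation gives a vector $g$ with
$$\|g\|_x=1\qquad\text{and}\qquad\langle g,a-x\rangle\le\rho\ \text{ for all }a\in H.$$
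The adversary uses this vector and the loss $l_t(a)=\frac12-\frac\epsilon{4d}\langle g_t,a-x\rangle$. Since $\epsilon B\subseteq C_x$, we have $|g|\le1/\epsilon$, so the losses lie in $[0,1]$.

The regret up to time $t$ is at least $\frac\epsilon{4d}(\|Z_t\|_x-\rho t)$. Let $R'=4dR/\epsilon$. The adversary stops once $\|Z_t\|_x>R'+\rho t$, in which case $\mathrm{Reg}>R$.

Suppose that it never stops. Let $t_k$ be the end of the $k$-th stretch, with $t_0=0$. Then
$$t_k-t_{k-1}=\|Z_{t_k}-Z_{t_{k-1}}\|_x\le2R'+2\rho t_k.$$
Rearranging gives $(1-2\rho)(t_k+R'/\rho)\le t_{k-1}+R'/\rho$. Hence $1+\rho T/R'\le(1-2\rho)^{-S}\le e^{3\rho S}$, where the last step uses $\rho\le\frac14$. This proves (3). □

#### 3.2.3 The hidden-window adversary (proof of Proposition 3.4)

Take $2S_0$ disjoint windows of length $\tau=\lfloor T/(2S_0)\rfloor$. Choose one arm and one window uniformly at random. This arm has loss $0$ in this window, and all other losses are $1$. The regret is then always non-negative.

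Fix the player's random seed and run her on the all-ones losses. At least half of the windows contain no download, and in each of these some arm is never held. With probability at least $1/(2d+2)$, the adversary chooses such an arm and window. In that case the player's observations are unchanged, and her regret is $\tau$. □

## 4 THE POWER-OF-2d-ARMS

### 4.1 Online Learning With Self-Financed Downloads (OSD)

OSD is given in Algorithm 1. It maintains an exponential-weights distribution $P$, which is updated only between episodes. We state it with general parameters because Secs. 5 and 6 reuse it.

---

**Algorithm 1** Online Learning With Self-Financed Downloads (OSD)

**Parameters:** a log-concave probability density $P_0$ with bounded support, and numbers $\Lambda\ge1$, $0<\gamma\le\frac1{32}$ and $\eta_0>0$. Let $n=\lceil12\Lambda/\gamma^2\rceil$.

**for** phase $j=0,1,2,\dots$ (until time $T$): set $\eta=2^{-j}\eta_0$ and $P=P_0$, and run $n$ episodes of the following form.

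- *Step 1:* Let $m$ and $\Sigma$ be the mean and covariance of $P$. Set $v=0$, and download a set $H$ such that
$$m+8\gamma\,\Sigma^{1/2}B\subseteq\operatorname{conv}H. \tag{4}$$
- *Step 2:* While $\|v\|_\Sigma<\gamma$, play the next time-slot $t$ as follows. Set $x_t=m-4\Sigma v$, and draw $a_t\in H$ with mean $x_t$. Form a gradient estimate $\hat\theta_t$, and set $v\leftarrow v+\eta\hat\theta_t$.
- *Step 3:* Replace $P$ by the density $P'(x)\propto P(x)e^{-\langle v,x\rangle}$.

---

**Idea 1: Surround the mean.** In Step 2, we have $x_t\in m+4\gamma\Sigma^{1/2}B$. By (4), the player can therefore move her mean action in any direction without a download. Both adaptive adversaries in Sec. 3 rely on a direction in which she can hardly move.

**Idea 2: Overreact inside the episode.** An immediate update of $P$ would move its mean by about $-\Sigma v$. OSD moves four times as far, which is the analogue of the two learning rates in ROW [20]. This changes the usual second-order regret term by only a constant factor, and it produces a gain of $\|v\|_\Sigma^2/\eta$. An episode ends when $\|v\|_\Sigma\ge\gamma$, so the adversary cannot trigger a download without conceding a gain.

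**Idea 3: Spend the gains on a smaller learning rate.** After $n$ episodes, the gains exceed the initial cost $\Lambda/\eta$ of the current phase and that of the next phase together. OSD can then afford to restart with half the learning rate. After $\log_2T$ phases, the learning rate is too small for a phase to finish.

### 4.2 Regret Analysis

**Theorem 4.1.** *Under group feedback, OSD with suitable parameters satisfies*
$$\mathbb E[\mathrm{Reg}]\le16\sqrt{dT\ln T}$$
*against every adaptive adversary in each of the following cases.*

1. *$\mathcal A$ is convex and $M\ge d+1$. Then $S=O(d^4\ln^2T)$.*
2. *$\mathcal A$ is arbitrary and $M\ge2d$. Then $S=O(d^6\ln^2T)$.*
3. *$\rho=\bar\rho_M(1/T)>0$. Then $S=O(Md\rho^{-2}\ln^2T)$.*

*The implied constants are universal.*

In case 2, for example, $\mathbb E[\mathrm{Reg}+\beta S]=O(\sqrt{dT\ln T}+\beta d^6\ln^2T)$ for all $\beta$ simultaneously. Up to $\sqrt{\ln T}$, the first term is optimal in the worst case even with full feedback and free switching [10].

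Some growth of $S$ with $T$ is necessary. A simplex contained in $B$ has inradius at most $1/d$. For $\mathcal A=B$, $M=d+1$ and $d\ge8$, Theorem 3.2 with $\epsilon=1$ and $\rho=2/d$ thus shows that regret $R$ requires $\frac d6\ln(1+T/(2d^2R))$ downloads.

We prove Theorem 4.1 in three steps. We construct the held sets, analyze one episode, and then sum over episodes and phases.

#### 4.2.1 Choosing the held set

**Lemma 4.2.** *Let $X$ have a log-concave density $P$ with mean $m$ and covariance $\Sigma$, and let $w\ne0$.*

*(a) $\Pr\{\langle w,X-m\rangle>\frac14\|w\|_\Sigma\}\ge\frac19$. Consequently, the support of $P$ contains the ellipsoid $\mathcal E=m+\frac14\Sigma^{1/2}B$.*

*(b) If $\|w\|_\Sigma\le\frac18$, then $\ln\mathbb E\,e^{-\langle w,X-m\rangle}\le\|w\|_\Sigma^2$.*

**Lemma 4.3.** *Suppose that $P$ is log-concave and supported in $(1-1/T)\mathcal K$. In the three cases of Theorem 4.1, condition (4) can be met with, respectively,*

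1. *$d+1$ arms and $\gamma=1/(32d)$;*
2. *at most $2d$ arms and $\gamma=1/(224d^2)$;*
3. *at most $M$ arms and $\gamma=\rho/64$.*

These lemmas are proved in Appendices A and B.

#### 4.2.2 Inside each episode

We assume from now on that, for some $\lambda>0$,
$$\|\hat\theta_t\|_\Sigma\le\lambda\ \text{ for all }t,\qquad\text{and}\qquad\eta_0\lambda\le\tfrac1{16}. \tag{5}$$
Here $\Sigma$ is the covariance in the episode that contains $t$. If the horizon interrupts an episode, we still define $P'$ by Step 3.

**Lemma 4.4.** *Consider an episode with time-slots $I$ and final vector $v$. For every distribution $U$ with mean $u$ and $\mathrm{KL}(U\|P)<\infty$,*
$$\eta\sum_{t\in I}\langle\hat\theta_t,x_t-u\rangle\le\mathrm{KL}(U\|P)-\mathrm{KL}(U\|P')-\|v\|_\Sigma^2+2\eta^2\lambda^2|I|. \tag{6}$$

*Proof.* Let $v_t$ be the value of $v$ before time-slot $t$. Then
$$\eta\langle\hat\theta_t,x_t-m\rangle=-4\langle\eta\hat\theta_t,\Sigma v_t\rangle=-2\big(\|v_t+\eta\hat\theta_t\|_\Sigma^2-\|v_t\|_\Sigma^2\big)+2\eta^2\|\hat\theta_t\|_\Sigma^2.$$
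Summing over $I$ gives
$$\eta\sum_{t\in I}\langle\hat\theta_t,x_t-m\rangle\le-2\|v\|_\Sigma^2+2\eta^2\lambda^2|I|. \tag{7}$$
Next, the definition of $P'$ gives
$$\mathrm{KL}(U\|P')=\mathrm{KL}(U\|P)+\langle v,u-m\rangle+\ln\mathbb E_Pe^{-\langle v,X-m\rangle}.$$
Since $\|v\|_\Sigma\le\gamma+\eta\lambda\le\frac3{32}$, Lemma 4.2(b) yields
$$\langle v,m-u\rangle\le\mathrm{KL}(U\|P)-\mathrm{KL}(U\|P')+\|v\|_\Sigma^2. \tag{8}$$
Add (7) and (8), and use $v=\eta\sum_{t\in I}\hat\theta_t$. □

#### 4.2.3 Across episodes and phases

**Lemma 4.5.** *Under (5), OSD starts at most $n\log_2T$ episodes. On every run, and for every $U$ with mean $u$ and $\mathrm{KL}(U\|P_0)\le\Lambda$,*
$$\sum_{t=1}^T\langle\hat\theta_t,x_t-u\rangle\le\frac\Lambda{\eta_0}+2\eta_0\lambda^2T. \tag{9}$$

*Proof.* Divide (6) by $\eta$ and sum over all episodes. The last terms total at most $2\eta_0\lambda^2T$.

Within one phase, the KL terms telescope to at most $\Lambda$, and each completed episode has $\|v\|_\Sigma^2\ge\gamma^2$. Hence the other terms of a completed phase $j$ total at most $(\Lambda-n\gamma^2)2^j/\eta_0\le-\Lambda2^j/\eta_0$. Those of the last phase $J$ total at most $\Lambda2^J/\eta_0$. Since $2^J-\sum_{j<J}2^j=1$, we obtain (9).

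A completed episode of phase $j$ lasts at least $\gamma/(\eta\lambda)\ge16\gamma2^j$ time-slots. Since $n\gamma\ge1$, phase $j$ can be completed only if $16\cdot2^j\le T$. Thus at most $\log_2T$ phases are started. □

#### 4.2.4 Completing the proof of Theorem 4.1

Let $P_0$ be uniform on $Q=(1-1/T)\mathcal K$. Take $\gamma$ from Lemma 4.3, and set
$$\Lambda=d\ln T,\qquad\eta_0=\frac1\lambda\min\Big\{\frac1{16},\sqrt{\Lambda/T}\Big\}. \tag{10}$$
By (4), the held arms affinely span $\mathbb R^d$. Their losses therefore determine $\theta_t$, and we use $\hat\theta_t=\theta_t$. Since $\|\theta_t\|_\Sigma^2=\mathrm{Var}_P(l_t(X))\le\frac14$, condition (5) holds with $\lambda=\frac12$.

For $a\in\mathcal A$, let $U_a$ be uniform on $(1-1/T)^2a+\frac1TQ$, which is a subset of $Q$. Its mean $u_a$ is a convex combination of points of $\mathcal K$ in which $a$ has weight at least $1-2/T$. Hence
$$\mathrm{KL}(U_a\|P_0)=\Lambda\qquad\text{and}\qquad l_t(u_a)\le l_t(a)+2/T. \tag{11}$$

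Suppose that $T\ge256\Lambda$. Then (9) and (11) give, on every run and for all $a$ simultaneously,
$$\sum_{t=1}^T\big(l_t(x_t)-l_t(a)\big)\le3\lambda\sqrt{\Lambda T}+2.$$
Given the past and $l_t$, the expectation of $l_t(a_t)$ is $l_t(x_t)$, so the regret bound follows. If $T<256\Lambda$, then $\mathrm{Reg}\le T\le16\sqrt{\Lambda T}$.

Finally, there are $O(d\gamma^{-2}\ln^2T)$ episodes by Lemma 4.5. Multiplying by the numbers of arms in Lemma 4.3 gives the three bounds on $S$. □

### 4.3 A Criterion for Every Arm Set

**Theorem 4.6.** *Fix $\mathcal A$ and $M$. Under group feedback and against adaptive adversaries, the following are equivalent.*

*(a) Expected regret $\sqrt T\,\mathrm{polylog}(T)$ is attainable with at most $\mathrm{polylog}(T)$ downloads.*

*(b) For some $c<1$, expected regret $O(T^c)$ is attainable with at most $\mathrm{polylog}(T)$ downloads.*

*(c) $\bar\rho_M(\epsilon)\ge1/\mathrm{polylog}(1/\epsilon)$ as $\epsilon\to0$.*

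*Proof.* Case 3 of Theorem 4.1 shows that (c) implies (a), and clearly (a) implies (b).

Assume (b). After increasing $c$ slightly, the expected regret is at most $T^c$ and $S\le S_T=(\ln T)^C$ for some $C>0$ and all large $T$. Given a small $\epsilon$, let $T=\lceil\epsilon^{-2/(1-c)}\rceil$, $R=T^c$ and $\rho=1/(4S_T)$. Then $\epsilon T/R\ge1/\epsilon$. Hence the bound on $S$ in (3) is at least
$$\tfrac43S_T\ln\Big(1+\frac1{16dS_T\epsilon}\Big),$$
which exceeds $S_T$ when $\epsilon$ is small. If $\bar\rho_M(\epsilon)<\rho$, Theorem 3.2 would force $\mathrm{Reg}>R$ on every run, a contradiction. Thus $\bar\rho_M(\epsilon)\ge1/(4S_T)$, which gives (c). □

## 5 OBSERVING ONLY THE ACTIVE ARM

Group feedback requires evaluating every held arm in every time-slot. We now remove this requirement.

**Theorem 5.1.** *Consider single feedback.*

*(a) If $M\ge(d+1)(3d+1)$, a version of OSD has $\mathbb E[\mathrm{Reg}]=O(d\sqrt{T\ln T})$ against every oblivious adversary, and $S=O(d^4\ln^2T)$.*

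*(b) In each case of Theorem 4.1, with $\gamma$ as in Lemma 4.3, a version of OSD satisfies the same bound on $S$ and*
$$\mathbb E[\mathrm{Reg}]=O\big(d^{7/2}\gamma^{-3}\sqrt T\,\ln^{3/2}(dT)\big)$$
*against every adaptive adversary.*

By part (b), the thresholds $d+1$ and $2d$, as well as Theorem 4.6, remain valid under single feedback.

### 5.1 Estimating the Gradient

A *probe of size $\lambda$* is a finitely supported distribution of pairs $(a,z)\in\mathcal A\times\mathbb R^d$ such that
$$\mathbb E\,a=m,\qquad\mathbb E\,z=0,\qquad\mathbb E[z(a-m)^\top]=\mathrm{Id},\qquad\|z\|_\Sigma\le\lambda/2. \tag{12}$$

**Lemma 5.2.** *Let $P$ be a log-concave density supported in $\mathcal K$.*

*(a) There is a probe of size $68\sqrt d$ that uses at most $(d+1)^2$ arms.*

*(b) If $H$ satisfies (4), there is a probe of size $d/(4\gamma)$ that uses only arms of $H$.*

The proof is in Appendix C. The first construction uses truncation, as in [14]. The second is the ellipsoid sampling of [2].

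The player holds $H$ together with the arms of a probe, and tosses a fair coin in each time-slot. On heads, she draws $(a_t,z_t)$ from the probe and sets $\hat\theta_t=2l_t(a_t)z_t$. On tails, she draws $a_t\in H$ with mean $2x_t-m$, which (4) permits, and sets $\hat\theta_t=0$. Since $l_t(a)=l_t(m)+\langle\theta_t,a-m\rangle$, we have, conditionally on the past and on $l_t$,
$$\mathbb E\,a_t=x_t,\qquad\mathbb E\,\hat\theta_t=\theta_t,\qquad\|\hat\theta_t\|_\Sigma\le\lambda. \tag{13}$$

### 5.2 Regret Analysis

*Proof of Theorem 5.1(a).* By Lemma 4.2(a), the $2d$ points $m\pm\frac14\Sigma^{1/2}e_i$ lie in $\mathcal K$. Their hull contains $m+\frac1{4\sqrt d}\Sigma^{1/2}B$. By Carathéodory's theorem, each of them is a convex combination of $d+1$ arms. Hence (4) holds with $2d(d+1)$ arms and $\gamma=1/(32\sqrt d)$. Together with the probe of Lemma 5.2(a), this uses at most $(d+1)(3d+1)$ arms.

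Use $P_0$ from Sec. 4.2.4 and the parameters (10), with $\lambda=68\sqrt d$. Lemma 4.5 gives $S=O(d^4\ln^2T)$. The adversary is oblivious, so a best arm $a$ is fixed in advance. Take expectations in (9) with $U=U_a$, and apply (11) and (13). This gives $\mathbb E[\mathrm{Reg}]\le3\lambda\sqrt{\Lambda T}+2$ when $T\ge256\Lambda$. Smaller horizons are handled as before. □

Against an adaptive adversary, the best arm can depend on the estimation errors, so unbiasedness is not enough. We compensate by flattening $P$ slightly after each episode. This acts as an optimistic bias in the spirit of [21], and its cost is paid from the gain of the episode. Appendix D gives the proof of Theorem 5.1(b).

## 6 AN APPLICATION TO ONLINE CONVEX OPTIMIZATION

In this section, $\mathcal K$ is an unknown compact convex set with $rB\subseteq\mathcal K\subseteq DB$, where $r$ and $D$ are known. Given $y$, a separation oracle either confirms that $y\in\mathcal K$ or returns $w\ne0$ such that $\langle w,x\rangle\le\langle w,y\rangle$ for all $x\in\mathcal K$. The player chooses $x_t\in\mathcal K$. The adversary then chooses a convex function $f_t$ and reveals a subgradient $\hat\theta_t$ at $x_t$, whose norm is at most a known $G$.

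**Theorem 6.1.** *If $T\ge512\,d\ln(DT/r)$, a deterministic algorithm guarantees*
$$\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(x^*)\le4GD\sqrt T\qquad\text{for all }x^*\in\mathcal K,$$
*and makes $O(d^3\ln(DT/r)\ln T)$ oracle calls in total.*

*Proof.* Run OSD with
$$\Lambda=2d\ln\frac{DT}r,\qquad\gamma=\frac1{32\sqrt d},\qquad\lambda=\frac{GD}{\sqrt\Lambda},\qquad\eta_0=\frac1\lambda\sqrt{\frac\Lambda T},$$
and with $P_0(x)\propto e^{-\Lambda|x|^2/(2D^2)}$ on $DB$. In Step 1, query the $2d$ points $m\pm\frac14\Sigma^{1/2}e_i$.

- If all of them lie in $\mathcal K$, they satisfy (4). Run the episode, playing the feasible point $x_t$ itself.
- If some point $y$ is rejected with normal $w$, let $P'$ be $P$ conditioned on $\{x:\langle w,x\rangle\le\langle w,y\rangle\}$. Count this *cut* as a completed episode with no time-slots.

Cutting near the centroid is the method of [4].

Every density $P$ that arises is $e^{-\Lambda|x|^2/(2D^2)}$ times a log-concave function. The Brascamp–Lieb variance inequality [5] implies that such a density has covariance $\Sigma\preceq(D^2/\Lambda)\mathrm{Id}$. Since also $T\ge256\Lambda$, condition (5) holds.

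Let $U$ be uniform on $(1-1/T)x^*+\frac rTB\subseteq\mathcal K$. Its density ratio to $P_0$ is at most $e^{\Lambda/2}(DT/r)^d=e^\Lambda$.

A rejected point satisfies $\langle w,y-m\rangle\le\frac14\|w\|_\Sigma$. By Lemma 4.2(a), a cut therefore removes at least $\frac19$ of the mass of $P$. It removes no point of $\mathcal K$, so it lowers $\mathrm{KL}(U\|P)$ by at least $\frac19\ge\gamma^2$. Thus a cut satisfies (6) with $\gamma^2$ in place of $\|v\|_\Sigma^2$, and the proof of (9) applies unchanged. The mean of $U$ is within $D/T$ of $x^*$. By convexity, the regret is at most
$$\sum_t\langle\hat\theta_t,x_t-x^*\rangle\le3\lambda\sqrt{\Lambda T}+GD\le4GD\sqrt T.$$

It remains to count the calls. If $2^j>2T\sqrt d$, then $\eta\lambda T<\gamma$ in phase $j$. An episode of this phase that reaches Step 2 therefore lasts until the horizon. Before it, the phase contains at most $9\Lambda<n$ cuts, because the KL divergence is non-negative. Hence this phase is the last. There are thus $O(\ln T)$ phases, each with at most $n=O(d\Lambda)$ episodes and at most $2d$ calls per episode. □

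The theorem bounds oracle calls rather than running time. Computing $m$ and $\Sigma$ requires integration over a known set, but no oracle call.

## 7 CONCLUSION

We have shown that, for affine losses in dimension $d$, holding $2d$ arms gives $\sqrt T$-type regret with polylogarithmically many downloads, and that $d+1$ arms suffice for convex arm sets. Against adaptive adversaries who see the held set, neither number can be lowered in general, and the holding ratio decides every other case. The same mechanism makes the total number of separation-oracle calls in online convex optimization polylogarithmic in $T$.

Several questions remain. We have not optimized the powers of $d$ or analyzed the running time. A gap remains between $\ln T$ and $\ln^2T$ downloads. Finally, for an oblivious adversary, we have not determined the smallest sufficient $M$ on a given arm set.

## A PROOF OF LEMMA 4.2

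The variable $Y=\langle w,X-m\rangle/\|w\|_\Sigma$ is log-concave with mean $0$ and variance $1$. We use three facts from [17, Sec. 5]: $\Pr\{Y\ge0\}\ge1/e$, the density of $Y$ is at most $1$, and $\Pr\{|Y|>s\}\le e^{1-s}$.

(a) The first two facts give $\Pr\{Y>\frac14\}\ge\frac1e-\frac14>\frac19$. The support of $P$ is closed and convex. If it omitted a point $y\in\mathcal E$, then some $w\neq0$ would satisfy $\langle w,X-m\rangle<\langle w,y-m\rangle\le\frac14\|w\|_\Sigma$ almost surely, a contradiction.

(b) Integrating the tail bound gives
$$\mathbb E|Y|^k\le e\,k!. \tag{14}$$
Hence, for $|s|\le\frac18$,
$$\mathbb E\,e^{sY}\le1+\frac{s^2}2+e\sum_{k\ge3}|s|^k\le1+\Big(\frac12+\frac e7\Big)s^2\le e^{s^2}.$$
Take $s=-\|w\|_\Sigma$. □

## B PROOF OF LEMMA 4.3

By Lemma 4.2(a), $\mathcal E\subseteq\mathcal K$. In the first two cases, use coordinates in which $\mathcal E=B$. Condition (4) then reads $32\gamma B\subseteq\operatorname{conv}H$.

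*Case 1.* Here $\mathcal A=\mathcal K$. A regular simplex inscribed in $B$ contains $\frac1dB$, so its vertices form a suitable set.

*Case 2.* We use the quantitative Steinitz theorem [15]: if a convex polytope in $\mathbb R^d$ contains $B$, then the hull of some set of at most $2d$ of its vertices contains $\frac1{6d^2}B$. Let $\mathcal A'\subseteq\mathcal A$ be a finite $\frac17$-net. Its support function is at least $\frac67$ in every unit direction, so $\operatorname{conv}\mathcal A'\supseteq\frac67B$. The theorem gives at most $2d$ arms whose hull contains $\frac1{7d^2}B$, and $32\gamma=\frac1{7d^2}$.

*Case 3.* The ellipsoid $\mathcal E$ is symmetric about $m$, so $\frac14\Sigma^{1/2}B\subseteq C_m$. Since $m\in(1-1/T)\mathcal K$, some $H$ with $|H|\le M$ satisfies
$$\operatorname{conv}H\supseteq m+\tfrac\rho2C_m\supseteq m+\tfrac\rho8\Sigma^{1/2}B.\qquad\square$$

## C PROOF OF LEMMA 5.2

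(a) Let $X$ and $X'$ be independent with law $P$. Put $Y=\Sigma^{-1/2}(X-m)$ and $Y'=\Sigma^{-1/2}(X'-m)$, and define
$$W=(Y-Y')\,\mathbf 1\{|Y-Y'|\le17\sqrt d\},\qquad\Gamma=\mathbb E[WW^\top].$$
For a unit vector $b$, let $\xi=\langle b,Y-Y'\rangle$. Then $\mathbb E\xi^2=2$, and (14) gives $\mathbb E\xi^4\le48e+6<137$. By Markov's inequality, truncation occurs with probability at most $2/289$. The Cauchy–Schwarz inequality now gives $b^\top\Gamma b\ge2-\sqrt{274/289}\ge1$.

Let $z=2\Sigma^{-1/2}\Gamma^{-1}W$, so that $\|z\|_\Sigma\le34\sqrt d$. Exchanging $X$ and $X'$ changes the sign of $W$. Hence $\mathbb E\,z=0$ and $\mathbb E[WY^\top]=\Gamma/2$, which gives $\mathbb E[z(X-m)^\top]=\mathrm{Id}$.

Consider the compact set
$$F=\big\{(a,\ z,\ z(a-m)^\top):\ a\in\mathcal A,\ \|z\|_\Sigma\le34\sqrt d\big\}\subset\mathbb R^{d^2+2d}.$$
For fixed $z$, the displayed vector is affine in $a$. Therefore $(X,z,z(X-m)^\top)$ always lies in $\operatorname{conv}F$, and so does its mean $(m,0,\mathrm{Id})$. By Carathéodory's theorem, this mean is a convex combination of at most $(d+1)^2$ points of $F$. That combination is the required probe.

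(b) Draw an index $i\le d$ and a sign $s$ uniformly. Then draw $a\in H$ with mean $m+8\gamma s\Sigma^{1/2}e_i$, and set $z=\frac{sd}{8\gamma}\Sigma^{-1/2}e_i$. Averaging over $s$ gives $\mathbb E\,a=m$ and $\mathbb E\,z=0$. Moreover,
$$\mathbb E[z(a-m)^\top]=\sum_i\Sigma^{-1/2}e_ie_i^\top\Sigma^{1/2}=\mathrm{Id},\qquad\|z\|_\Sigma=\frac d{8\gamma}.\qquad\square$$

## D PROOF OF THEOREM 5.1(b)

Take $Q$, $P_0$ and $\Lambda$ from Sec. 4.2.4, and use the probe of Lemma 5.2(b). Set
$$\lambda=\frac d{4\gamma},\qquad\kappa=\frac{\gamma^2}{20d},\qquad\eta_0=\frac\kappa{2\lambda\sqrt{2dT\ln(2dT^2)}}.$$
Write the current density as $P(x)\propto e^{-\langle\phi,x\rangle}$ on $Q$. In Step 3, use $w=v-\kappa\phi$ in place of $v$. Condition (5) holds, and the count of episodes in Lemma 4.5 does not depend on Step 3. This proves the bounds on $S$.

### D.1 Two geometric inequalities

Let $\psi$ be the convex conjugate of $\zeta\mapsto\ln\int_Qe^{\langle\zeta,x\rangle}dx$. It is a $d$-self-concordant barrier for $Q$ [6, 9]. By conjugate duality, $\nabla\psi(m)=-\phi$ and $\nabla^2\psi(m)=\Sigma^{-1}$. The definition of the barrier parameter gives
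$$\|\phi\|_\Sigma^2\le d. \tag{15}$$

We use two standard properties of such barriers [19, Theorems 4.1.7 and 4.2.4]. For $y$ interior to $Q$, $u\in Q$ and $h=\|y-m\|_{\Sigma^{-1}}$,
$$\langle\nabla\psi(y)-\nabla\psi(m),y-m\rangle\ge\frac{h^2}{1+h},\qquad\langle\nabla\psi(y),u-y\rangle\le d.$$
Take $y=(m+u)/2$, so that $u-y=y-m$. Since $h^2/(1+h)\ge h-1$, we obtain
$$\|u-m\|_{\Sigma^{-1}}\le2d+2+\langle\phi,u-m\rangle. \tag{16}$$

### D.2 The estimation error

For an episode with time-slots $I$, let $\Delta=\eta\sum_{t\in I}(\theta_t-\hat\theta_t)$. Fix a starting time $s$ and a coordinate. Consider that coordinate of $\Sigma^{1/2}(\theta_t-\hat\theta_t)$ for $t$ in the episode starting at $s$, and set it to zero at all other times, or if there is no such episode. By (13), these are martingale differences bounded by $2\lambda$.

By Azuma's inequality, their sum exceeds $2\lambda\sqrt{2T\ln(2dT^2)}$ in absolute value with probability at most $1/(dT^2)$. A union bound over starting times and coordinates shows that, with probability at least $1-1/T$,
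$$\|\Delta\|_\Sigma\le\kappa\quad\text{in every episode.} \tag{17}$$

### D.3 Summing the errors and the gains

Assume (17). Fix any $a\in\mathcal A$, and write $U=U_a$ and $u=u_a$. By (15),
$$\|w\|_\Sigma\le\tfrac3{32}+\kappa\sqrt d\le\tfrac18,\qquad\|w\|_\Sigma^2\le\tfrac32\|v\|_\Sigma^2+3\kappa^2d.$$
Hence (8) applies with $w$ in place of $v$. By (16) and (17),
$$\eta\sum_{t\in I}\langle\theta_t,m-u\rangle=\langle w+\kappa\phi+\Delta,\ m-u\rangle\le\langle w,m-u\rangle+\kappa(2d+2).$$
Add (7), and use $\kappa(2d+2)+3\kappa^2d\le5d\kappa=\gamma^2/4$. This gives
$$\eta\sum_{t\in I}\big[\langle\hat\theta_t,x_t-m\rangle+\langle\theta_t,m-u\rangle\big]\le\mathrm{KL}(U\|P)-\mathrm{KL}(U\|P')-\frac{\|v\|_\Sigma^2}2+\frac{\gamma^2}4+2\eta^2\lambda^2|I|.$$

Apart from the last term, the right-hand sides total at most $\Lambda-n\gamma^2/4\le-2\Lambda$ over a completed phase. Over the last phase, they total at most $\Lambda+\gamma^2/4\le2\Lambda$. Let $m_t$ be the mean in the episode containing $t$. Summing as in Lemma 4.5, we find that under (17),
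$$\Xi:=\max_{a\in\mathcal A}\sum_{t=1}^T\big[\langle\hat\theta_t,x_t-m_t\rangle+\langle\theta_t,m_t-u_a\rangle\big]\le\frac{2\Lambda}{\eta_0}+2\eta_0\lambda^2T.$$
On every run, $\Xi\le(4\gamma\lambda+1)T=(d+1)T$.

The first term in the bracket does not involve $a$. Hence (11) and (13) give $\mathbb E[\mathrm{Reg}]\le\mathbb E\,\Xi+2$. Therefore
$$\mathbb E[\mathrm{Reg}]\le\frac{2\Lambda}{\eta_0}+2\eta_0\lambda^2T+d+3=O\big(d^{7/2}\gamma^{-3}\sqrt T\,\ln^{3/2}(dT)\big).\qquad\square$$
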